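\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Group Selection via Path Moments and Its Critical Condition Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When predictors come in groups, such as genes in pathways, the first goal is often to name the groups that affect the response, and the sample may be smaller than a single group. Marginal scores need few observations but are misled by correlation between groups. Joint methods, such as the hierarchical lasso of Zhou and Zhu (2010), allow for correlation, but their guarantees require enough data to estimate the coefficients. We determine how many observations joint group selection needs in Gaussian linear and logistic models whose covariance is unknown and has condition number at most $\kappa$. To find the one important group among a fixed number of groups of size $p$, the minimax sample size has exact order $p^{1-1/m}$, where $m$ is the smallest integer with $\kappa<\cot^2(\pi/4m)$. The exponent thus passes through $1/2,2/3,3/4,\ldots$, with jumps at $\kappa=5.83,13.93,25.27,\ldots$. A law of the same form holds for several important groups. If each group has at most $s$ nonzero coefficients, the answer is $\min(s,p^{1-1/m})$ up to a logarithm, so sparsity within groups does not lower the exponent until it makes the coefficients estimable. The order $p^{1-1/m}$ is attained in polynomial time.
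\end{abstract}

\begin{quote}\small
{\bf Keywords}: Condition number; Group selection; Information percolation; Minimax sample size; Phase transition
\end{quote}

\section{Introduction}

Suppose we observe $n$ independent copies of a pair $(x,y)$. The predictors $x=(x_1,\ldots,x_K)$ fall into $K$ groups of $p$ variables each, and the response depends on them through the index
\[
 x\T\beta=x_1\T\beta_1+\cdots+x_K\T\beta_K .
\]
Group $k$ is \emph{important} if $\beta_k\ne0$. An important group may contain only a few relevant variables, and we write $s$ for a bound on their number. The task is to identify the important groups.

The standard approach is penalized likelihood. Yuan and Lin (2006) penalized $\sum_k\|\beta_k\|_2$. Huang et al.\ (2009) and Zhou and Zhu (2010) arrived at the penalty $\sum_k\|\beta_k\|_1^{1/2}$, which also selects within groups. Zhou and Zhu called their method the hierarchical lasso. They proved that a weighted version has a local solution which selects correctly at both levels, provided that the Fisher information is well conditioned and $(Kp)^4/n\to0$.

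Our question comes from their data analysis. There they chose among 391 gene-sets, each with more than 15 genes, from 33 training samples. Their choice differed in part from those of the enrichment methods of Subramanian et al.\ (2005) and Efron and Tibshirani (2007), and they pointed out that those methods measure the \emph{marginal} strength of a gene-set whereas a regression measures \emph{joint} strength. Can joint strength be judged from a sample that is far too small to estimate the coefficients? How much more data does it take than marginal strength?

Later theory covers two ends of this problem. For correlated designs, Lounici et al.\ (2011) analyzed the group lasso, Cai, Zhang and Zhou (2022) found optimal estimation rates under sparsity at both levels, and Liu et al.\ (2025) found sharp signal conditions for recovering groups and variables together. These guarantees pass through estimation of $\beta$ and need $n$ at least of order $s$. For independent coordinates, marginal and joint strength coincide. A dense signal is then detectable with about $\sqrt p$ observations (Ingster, Tsybakov and Verzelen 2010), and Butucea et al.\ (2023) gave necessary and sufficient conditions for group selection. To our knowledge, the sample size needed for group selection under unknown correlation had not been located between $\sqrt p$ and $p$.

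The closest work concerns a different target, the explained variance. Verzelen and Gassiat (2018) showed that an unknown covariance makes it much harder to estimate. Kong and Valiant (2018) estimated it from $o(p)$ observations, using statistics of order $m$ that cost $p^{1-1/m}$ observations, and proved lower bounds for dense coefficients. We borrow their idea of estimating high-order moments, and compare the results in Section \ref{sec:disc}.

In this paper we find the minimax sample size for group selection. With $K$ fixed, one important group and no sparsity within groups, it is
\begin{equation}\label{eq:main}
 n^*\asymp p^{1-1/m}\qquad\text{when}\qquad
 \cot^2\frac{\pi}{4(m-1)}\le\kappa<\cot^2\frac{\pi}{4m},\quad m=2,3,\ldots,
\end{equation}
where $\kappa$ bounds the condition number of the covariance of $x$ given $y$. Hence joint selection is as cheap as marginal screening exactly when $\kappa<3+2\sqrt2$. Past that point its cost rises through infinitely many phase transitions, while staying polynomially below the size of one group. We also determine the exponent for several important groups and for every sparsity level $s$.

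Section \ref{sec:path} introduces path moments, and Section \ref{sec:alg} turns them into a selection algorithm. Section \ref{sec:theory} gives upper and lower bounds on the sample size. Section \ref{sec:crit} computes the critical condition numbers, and Section \ref{sec:disc} concludes. All proofs are in the Appendix.

\section{Path Moments}\label{sec:path}

In this section we define a sequence of summaries that starts with marginal strength and takes progressively more account of correlation.

\subsubsection*{Problem Setup}

We treat linear and logistic regression together through the model
\begin{equation}\label{eq:model}
 x=y\mu+\varepsilon,\qquad \varepsilon\sim N(0,\Sigma)\ \text{independent of }y,\qquad \beta=\Sigma^{-1}\mu ,
\end{equation}
where $y$ is either standard normal or uniform on $\{-1,1\}$. In the first case, $y$ follows a Gaussian linear model with coefficient vector $\beta/(1+\mu\T\beta)$. In the second, it follows a logistic model with coefficient vector $2\beta$. Both $\mu$ and $\Sigma$ are unknown.

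Fix $\kappa\ge1$, $\delta>0$ and $\rho\in(0,1/2]\cup\{1\}$. Let $K\ge2$ and $1\le s\le p$. We assume:
\begin{itemize}
\item[(A1)] $I\preceq\Sigma\preceq\kappa I$.
\item[(A2)] $\|\beta\|\ge\delta$, and for every $k$ either $\beta_k=0$ or $\|\beta_k\|^2\ge\rho\|\beta\|^2$.
\item[(A3)] Every $\beta_k$ has at most $s$ nonzero entries.
\end{itemize}
Here $\|\cdot\|$ is the Euclidean norm, or the operator norm for matrices. There are at most $1/\rho$ important groups, and $\rho=1$ means that there is exactly one. Taking $s=p$ removes (A3).

Let $n^*$ be the smallest $n$ for which some procedure returns $\{k:\beta_k\neq0\}$ with probability at least $3/4$ under every $(\mu,\Sigma)$ satisfying (A1)--(A3). Voting over subsamples then gives consistent selection whenever $n/n^*\to\infty$. The letters $c,C,C_0,C_1$ denote positive constants depending only on $(\kappa,\rho,\delta)$; the first two may change from line to line.

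\subsubsection*{The Separation Order}

Let $\Pi_k$ be the projection onto the coordinates of group $k$. For a word $w=(k_1,\ldots,k_t)$, define the \emph{path moment}
\begin{equation}\label{eq:moment}
 M_w=\mu\T\Pi_{k_1}\Sigma\,\Pi_{k_2}\Sigma\cdots\Sigma\,\Pi_{k_t}\mu .
\end{equation}
Its \emph{order} is $t+1$, the number of factors equal to $\mu$ or $\Sigma$. The moments of order two are the marginal strengths $\|\mu_k\|^2$. Higher orders follow the correlation along a path of groups.

To ask which order reveals whether a group is important, we set that group against all the others. A \emph{configuration} $(\Gamma,\Pi_1,\Pi_2,\nu)$ consists of a symmetric matrix $I\preceq\Gamma\preceq\kappa I$ on a Euclidean space of any finite dimension, orthogonal projections with $\Pi_1+\Pi_2=I$, and a unit vector $\nu$. Its moments are given by (\ref{eq:moment}) with $(\nu,\Gamma)$ in place of $(\mu,\Sigma)$. Put $\gamma=\Gamma^{-1}\nu$. The configuration is \emph{null} if $\Pi_1\gamma=0$, and it is an \emph{alternative} if $\|\Pi_1\gamma\|^2\ge\rho\|\gamma\|^2$.

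The \emph{separation order} $m(\kappa,\rho)$ is the smallest $m\ge2$ such that no null configuration and alternative agree in all moments of order at most $m$. Unless stated otherwise, $m$ denotes this number.

\begin{lemma}\label{lem:sep}
The separation order is finite. There is a linear combination $\Phi$ of the moments of order at most $m$ such that $\Phi\le-1$ on all null configurations and $\Phi\ge1$ on all alternatives.
\end{lemma}

\section{Algorithm}\label{sec:alg}

A path moment is linear in each of its factors, so it can be estimated by using a separate subsample for each factor. This gives the following procedure.

\begin{itemize}
\item[1.] (Splitting) Divide the data into $m$ subsamples of size $2N$.
\item[2.] (Marginal effects) Compute $\sum yx/\sum y^2$ on each of two subsamples. Call the results $\hat\mu$ and $\hat\mu'$.
\item[3.] (Covariances) In each remaining subsample, arrange the observations in pairs $(x,y)$, $(x',y')$ and form the $N$ vectors $(y'x-yx')/(y^2+y'^2)^{1/2}$, which are independent $N(0,\Sigma)$. Let $\hat\Sigma_1,\ldots,\hat\Sigma_{m-2}$ be their second moment matrices.
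\item[4.] (Path moments) For every word of length $t\le m-1$, compute
\[
 \hat M_w=\hat\mu\T\Pi_{k_1}\hat\Sigma_{t-1}\Pi_{k_2}\cdots\hat\Sigma_1\Pi_{k_t}\hat\mu' .
\]
\item[5.] (Tests) For every set $T$ of at most $2/\rho$ groups and every $k\in T$, evaluate $\Phi$ at the estimated moments for the two projections $\Pi_k$ and $\sum_{l\in T\setminus\{k\}}\Pi_l$. These moments are sums of the $\hat M_w$. Accept $k$ in $T$ if the value is positive.
\item[6.] (Selection) Return a set $\hat S$ of at most $1/\rho$ groups such that, in every such $T\supseteq\hat S$, the accepted groups are exactly those in $\hat S$. If there is none, return the empty set.
\end{itemize}

The procedure does not use $s$. For fixed $\kappa$ and $\rho$, it runs in time polynomial in $n$, $p$ and $K$. When $N\ll p$, neither $\hat\mu$ nor $\hat\Sigma_j$ is close to its target, but their products can still be accurate.

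\begin{lemma}\label{lem:est}
Let $w$ have length $t\le m-1$, and let $1\le\ell\le N$. With probability at least $1-Ce^{-c\ell}$,
\[
 |\hat M_w-M_w|\le C\|\mu\|^2(1+p/N)^{t/2}(\ell/N)^{1/2}.
\]
\end{lemma}

\subsection{Single Important Group}\label{sec:single}

When $\rho=1$, the contrast $\Phi$ can be written down. Let $T_i$ be the Chebyshev polynomial, $T_i(\cos\phi)=\cos i\phi$, and put
\[
 J=\Pi_1-\Pi_2,\qquad a_i(\theta)=\{I-T_i(I-\theta\Gamma)\}\gamma .
\]
Since $T_i(1)=1$, the vector $a_i(\theta)$ is a polynomial of degree $i-1$ in $\Gamma$ applied to $\nu$. Hence
\begin{equation}\label{eq:phi}
 \Phi=\int_{2\sin^2(\pi/4m)}^{2\cos^2(\pi/4m)/\kappa}\ \sum_{i=1}^{m-1}\sin\frac{\pi i}{m}\;a_i(\theta)\T J\,a_{m-i}(\theta)\;d\theta
\end{equation}
is a linear combination of moments of order at most $m$. The proof of Theorem \ref{thm:one} shows that a positive multiple of it satisfies Lemma \ref{lem:sep}. For $m=2$, it simply compares the two marginal strengths.

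In this case we also add a screening step. On an independent part of the data, we estimate the marginal strengths and keep the $\min(K,\lfloor2\kappa^2\rfloor)$ groups with the largest estimates. Steps 1--6 are then run on those groups alone.

\section{Asymptotic Theory}\label{sec:theory}

We now show that the separation order governs the sample size of every procedure, whether or not it uses moments. The quantities $p$, $s$ and $K$ may vary freely. Write
\[
 \psi=p^{1-1/m}+\sqrt{p\log K},\qquad m=m(\kappa,\rho).
\]

\begin{theorem}\label{thm:gen}
Under (A1)--(A3),
\[
 c\Big\{s\log\Big(1+\frac{\psi}{s}\Big)+\log K\Big\}\le n^*\le
 C\Big\{\min\Big(s\log\frac{ep}{s},\ p^{1-1/m}(\log K)^{1/m}\Big)+\log K\Big\}.
\]
The algorithm of Section \ref{sec:alg} attains the bound given by the second term of the minimum.
\end{theorem}

For fixed $K$ and any fixed $\epsilon>0$, the theorem gives
\[
 n^*\asymp p^{1-1/m}\quad\text{if }s\ge p^{1-1/m},\qquad\qquad
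 n^*\asymp s\log p\quad\text{if }s\le p^{1-1/m-\epsilon}.
\]
More generally, if $s\asymp p^\alpha$ with $0<\alpha\le1$ and $\log K=p^{o(1)}$, then
\[
 \frac{\log n^*}{\log p}\longrightarrow\min\Big(\alpha,\ 1-\frac1m\Big).
\]
Estimating $\beta$ to a small relative error takes at least order $s\log(ep/s)$ observations, already when $\Sigma=I$. So for $\alpha<1-1/m$, naming the groups is as hard as estimating their coefficients. For $\alpha>1-1/m$ it is polynomially easier, and knowing that the groups are sparse saves at most a constant factor.

The lower bound is the main difficulty. We take two configurations that agree up to order $m-1$ and hide each along random sparse directions. When $n\gg\sqrt p$, both resulting laws are easily told apart from pure noise, so a direct second moment comparison with noise does not work. We replace the data by a more informative experiment that reveals random parities of hidden signs. In that experiment the two laws can be distinguished only if a certain random graph contains a suitable cycle. For $n\le s$, the expected number of such cycles is at most of order $n/p+n(n/p)^{m-1}$.

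\section{Critical Condition Numbers}\label{sec:crit}

It remains to find $m(\kappa,\rho)$. This is an extremal problem for matrices that do not commute, and for $\rho=1$ it has a closed-form solution.

\begin{theorem}\label{thm:one}
The separation order $m(\kappa,1)$ is the smallest integer $m\geq 2$ with $\kappa<\cot^2(\pi/4m)$. Moreover, when $\rho=1$,
\[
 c\Big\{s\log\Big(1+\frac{\psi}{s}\Big)+\log K\Big\}\le n^*\le
 C\Big\{\min\Big(s\log\frac{ep}{s},\ \psi\Big)+\log K\Big\}.
\]
In particular, for $s=p$ and all $K\ge2$,
\[
 n^*\asymp p^{1-1/m}+\sqrt{p\log K}+\log K .
\]
\end{theorem}

This proves (\ref{eq:main}). Table \ref{tab} lists the first phases. For large $\kappa$, the order $m$ is about $(\pi/4)\sqrt\kappa$.

\begin{table}[htb]
\caption{Minimax sample size for one important group, with $K$ fixed and $s=p$. The critical values are rounded.}\label{tab}
\begin{center}
\begin{tabular}{l|c|c|c|c}
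\hline\hline
$\kappa$ & $[1,\,5.83)$ & $[5.83,\,13.93)$ & $[13.93,\,25.27)$ & $[25.27,\,39.86)$\\
\hline
$n^*$ & $p^{1/2}$ & $p^{2/3}$ & $p^{3/4}$ & $p^{4/5}$\\
\hline\hline
\end{tabular}
\end{center}
\end{table}

The phase transitions come from not knowing the correlations. If $\Sigma$ were known, then $\hat\mu\T\Sigma^{-1}\Pi_k\Sigma^{-1}\hat\mu'$ would estimate $\|\beta_k\|^2$ directly, and $C(\sqrt{p\log K}+\log K)$ observations would suffice for every $\kappa$.

\subsection{Several Important Groups}

For general $\rho$, we determine the separation order up to an additive term that does not depend on $\rho$.

\begin{theorem}\label{thm:several}
Let $\kappa>1$ and $\tau=\log\{(\sqrt\kappa+1)/(\sqrt\kappa-1)\}$. Then
\[
 \frac{\log(1/\rho)}{\tau}\le m(\kappa,\rho)\le\frac{\log(16/\rho)}{\tau}+2 .
\]
\end{theorem}

Thus the exponent $1-1/m$ equals $1-\{\tau+o(1)\}/\log(1/\rho)$ as $\rho\to0$. For independent predictors it is $1/2$ for every $\rho$. Under any fixed amount of unknown correlation, finding weak groups next to strong ones therefore takes almost as large an exponent as estimating a dense group.

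\subsection{Conditions on the Unconditional Covariance}

For a binary response, (A1) concerns the within-class covariance. In linear regression it is more common to constrain $\Cov(x)$, and the results carry over as follows.

\begin{theorem}\label{thm:lin}
Let $y$ be standard normal. Impose (A1) on $\Cov(x)$, and impose (A2)--(A3) on the regression coefficient $\Cov(x)^{-1}\mu$. Then the upper bounds on $n^*$ in Theorems \ref{thm:gen} and \ref{thm:one} hold with $m=m(\kappa,\rho)$. If $\kappa'=\kappa-\kappa^2\delta^2\ge1$, the lower bounds hold with $m=m(\kappa',\rho)$.
\end{theorem}

So (\ref{eq:main}) holds in this formulation too, for every $\kappa$ in the interior of a phase and every sufficiently small constant $\delta$.

\section{Discussion}\label{sec:disc}

We have measured the gap between marginal and joint strength that Zhou and Zhu (2010) noticed in their data. The two notions are connected by path moments of increasing order, and the first order that separates important from unimportant groups fixes the sample size of the best procedure.

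The work of Kong and Valiant (2018) is closely related to ours. Our $\hat M_w$ are sample-split, grouped versions of their statistics. The Chebyshev arguments behind Theorem \ref{thm:several} follow the familiar pairing of polynomial approximation with moment matching, as in Cai and Low (2011). The main differences are these.
\begin{itemize}
\item Applying the Kong--Valiant estimator to each group already finds a single important group from $o(p)$ observations, but their error bound calls for an order of about $\sqrt\kappa\log\kappa$. The exact order in Theorem \ref{thm:one} comes from moments that cross between groups and from the contrast (\ref{eq:phi}).
\item Their lower bounds concern the explained variance with dense coefficients. Ours concern selection, apply to any pair of configurations with matching path moments, and hold at every sparsity level. The expression $s\log(1+p^{1-1/m}/s)$ reduces at $m=2$ to the sparse detection rate for independent coordinates (Collier, Comminges and Tsybakov 2017).
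\item Our lower bound uses information percolation. The idea of replacing noisy observations by erasures and then counting paths is taken from Abbe and Boix-Adser\`a (2020) and Polyanskiy and Wu (2020). The comparison in Lemma \ref{lem:parity} adapts it so that the sparse supports stay hidden.
\end{itemize}

Some questions remain. The bounds of Theorem \ref{thm:one} can differ by a factor of up to $\log p$ when $s$ is slightly below $\psi$. For several important groups, we have neither a closed form for $m$ nor the exact power of $\log K$. We have assumed Gaussian errors, disjoint groups and a bounded number of important groups. Our constants are not optimized, and we make no claim about performance at a sample size such as 33.

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Abbe, E. and Boix-Adser\`a, E. (2020), `An information-percolation bound for spin synchronization on general graphs', \emph{Ann. Appl. Probab.} 30.

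Butucea, C., Mammen, E., Ndaoud, M. and Tsybakov, A. B. (2023), `Variable selection, monotone likelihood ratio and group sparsity', \emph{Ann. Statist.} 51.

Cai, T. T. and Low, M. G. (2011), `Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional', \emph{Ann. Statist.} 39.

Cai, T. T., Zhang, A. R. and Zhou, Y. (2022), `Sparse group lasso: optimal sample complexity, convergence rate, and statistical inference', \emph{IEEE Trans. Inform. Theory} 68.

Collier, O., Comminges, L. and Tsybakov, A. B. (2017), `Minimax estimation of linear and quadratic functionals on sparsity classes', \emph{Ann. Statist.} 45.

Efron, B. and Tibshirani, R. (2007), `On testing the significance of sets of genes', \emph{Ann. Appl. Statist.} 1.

Golub, G. and Kahan, W. (1965), `Calculating the singular values and pseudo-inverse of a matrix', \emph{SIAM J. Numer. Anal.} 2.

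Huang, J., Ma, S., Xie, H. and Zhang, C.-H. (2009), `A group bridge approach for variable selection', \emph{Biometrika} 96.

Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010), `Detection boundary in sparse regression', \emph{Electron. J. Statist.} 4.

Kong, W. and Valiant, G. (2018), `Estimating learnability in the sublinear data regime', arXiv:1805.01626.

Liu, S., Li, Z., Zhang, Y. and Yin, J. (2025), `Exact recovery in the double sparse model: sufficient and necessary signal conditions', arXiv:2501.04551.

Lounici, K., Pontil, M., van de Geer, S. and Tsybakov, A. B. (2011), `Oracle inequalities and optimal inference under group sparsity', \emph{Ann. Statist.} 39.

Polyanskiy, Y. and Wu, Y. (2020), `Application of the information-percolation method to reconstruction problems on graphs', \emph{Math. Statist. Learn.} 2.

Subramanian, A. et al. (2005), `Gene set enrichment analysis: a knowledge-based approach for interpreting genome-wide expression profiles', \emph{Proc. Natl. Acad. Sci. USA} 102.

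Vershynin, R. (2018), \emph{High-Dimensional Probability}, Cambridge University Press.

Verzelen, N. and Gassiat, E. (2018), `Adaptive estimation of high-dimensional signal-to-noise ratios', \emph{Bernoulli} 24.

Yuan, M. and Lin, Y. (2006), `Model selection and estimation in regression with grouped variables', \emph{J. R. Statist. Soc. B} 68.

Zhou, N. and Zhu, J. (2010), `Group variable selection via a hierarchical lasso and its oracle property', \emph{Statist. Interface} 3.
\par\endgroup

\section*{Appendix}

We use three standard Gaussian bounds (Vershynin 2018). Let $Z$ be an $N\times q$ matrix with independent $N(0,V)$ rows, where $V\preceq\kappa I$. Let $a,b$ be fixed vectors and $\ell\ge1$. Each of the following holds with probability at least $1-2e^{-\ell}$:
\begin{align}
 \|Z\|&\le C(\sqrt N+\sqrt q+\sqrt\ell), \label{eq:g1}\\
 |a\T(Z\T Z/N-V)b|&\le C\|a\|\|b\|\sqrt{\ell/N} &&\text{if }\ell\le N,\label{eq:g2}\\
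 \|Z\T Z/N-V\|&\le C\sqrt{(q+\ell)/N} &&\text{if }q+\ell\le N.\label{eq:g3}
\end{align}

\subsection*{Proof of Lemma \ref{lem:sep}}

If $\kappa=1$, then $\gamma=\nu$ and $m=2$. If $\kappa>1$, finiteness follows from Theorem \ref{thm:several}, whose proof does not use this lemma.

Let $\mathcal N$ and $\mathcal A$ be the sets of moment vectors, up to order $m$, of null configurations and of alternatives. The direct sum of two configurations, with unit vector $\sqrt{1-u}\,\nu\oplus\sqrt u\,\nu'$, has moments $(1-u)M_w+uM'_w$. Hence both sets are convex.

Given a configuration, let $V$ be the span of the vectors $\Pi_{k_0}\Gamma\Pi_{k_1}\cdots\Gamma\Pi_{k_j}\gamma$ with $0\le j\le m-1$. This space has dimension at most $2^{m+1}$, is invariant under $\Pi_1$ and $\Pi_2$, and contains $\gamma$ and $\nu$. The compression of $\Gamma$ to $V$ has spectrum in $[1,\kappa]$ and agrees with $\Gamma$ on the spanning vectors with $j\le m-2$. Compressing therefore changes neither $\gamma$ nor the moments of order at most $m$. So configurations of bounded dimension suffice, and $\mathcal N$ and $\mathcal A$ are compact.

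The two sets are disjoint, so some affine function is at most $-1$ on $\mathcal N$ and at least $1$ on $\mathcal A$. It can be taken linear because $M_{(1)}+M_{(2)}=1$ on both sets.

\subsection*{Proof of Lemma \ref{lem:est}}

With probability at least $1-2e^{-cN}$, we have $\sum y^2\ge N$ in both subsamples of Step 2. Condition on such responses. Then $\hat\mu-\mu$ and $\hat\mu'-\mu$ are centered Gaussian vectors with covariance at most $\kappa I/N$.

Put $\omega=(1+p/N)^{1/2}$, $v_1=\Pi_{k_t}\hat\mu'$ and $v_{j+1}=\Pi_{k_{t-j}}\hat\Sigma_jv_j$, so that $\hat M_w=\hat\mu\T v_t$. Each bound below fails with probability at most $Ce^{-\ell}$. Since $\|\mu\|\ge\|\beta\|\ge\delta$, we have $\|v_1\|\le C\omega\|\mu\|$. Write $\hat\Sigma_j=Z_j\T Z_j/N$, and note that $Z_j$ is independent of $v_j$. Applying (\ref{eq:g1}) with $q=p$ and with $q=1$ gives
\[
 \|v_{j+1}\|\le N^{-1}\|Z_j\Pi_{k_{t-j}}\|\,\|Z_jv_j\|\le C\omega\|v_j\| .
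\]
Hence $\|v_j\|\le C\omega^j\|\mu\|$. Replacing the estimated factors by the true ones, from left to right, yields
\[
 \hat M_w-M_w=(\hat\mu-\mu)\T v_t+\sum_{j=1}^{t-1}b_j\T(\hat\Sigma_j-\Sigma)v_j+b_0\T(\hat\mu'-\mu),
\]
where the $b_j$ are nonrandom and $\|b_j\|\le\kappa^m\|\mu\|$. By independence, the Gaussian tail bound and (\ref{eq:g2}), each term is at most $C\omega^t\|\mu\|^2\sqrt{\ell/N}$ in absolute value.

\subsection*{Proof of Theorem \ref{thm:gen}: Upper Bound}

Let $\eta>0$ be a small constant. Apply Lemma \ref{lem:est} with $\ell=C\log K$ to each of the at most $K^m$ words. If
\[
 N\ge C\{\log K+p^{1-1/m}(\log K)^{1/m}\},
\]
then with probability at least $0.9$ every $\hat M_w$ is within $\eta\|\mu\|^2$ of $M_w$.

Let $S$ be the set of important groups, and let $T\supseteq S$. Then $\Sigma_{TT}\beta_T=\mu_T$, and $\|\mu_T\|\ge\|\beta\|\ge\|\mu\|/\kappa$. For $k\in T$, the configuration formed from $\Sigma_{TT}$, $\mu_T/\|\mu_T\|$ and the projections of Step 5 is an alternative if $k\in S$ and is null otherwise. By Lemma \ref{lem:sep}, the population value of the test statistic has the correct sign and magnitude at least $\|\mu\|^2/\kappa^2$. For small $\eta$, all tests with $T\supseteq S$ are therefore correct. So $S$ qualifies in Step 6. If $\hat S$ also qualifies, taking $T=S\cup\hat S$ gives $\hat S=S$.

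For the first term of the minimum, let $\hat\beta$ minimize $b\T\hat\Sigma b-2\hat\mu\T b$ over vectors $b$ with at most $1/\rho$ nonzero groups, each having at most $s$ nonzero entries. Here $\hat\mu$ and $\hat\Sigma$ are computed as in Steps 2 and 3. The union of two such supports lies in one of at most $\{K\binom ps\}^{2/\rho}$ sets $D$, each of size at most $2s/\rho$. Suppose $N\ge C\{s\log(ep/s)+\log K\}$. By (\ref{eq:g1}), (\ref{eq:g3}) and a union bound, with probability at least $0.9$ all these sets satisfy
\[
 \|(\hat\Sigma-\Sigma)_{DD}\|\le\eta,\qquad\|(\hat\mu-\mu)_D\|\le\eta\delta .
\]
For $\Delta=\hat\beta-\beta$, optimality of $\hat\beta$ then gives
\[
 (1-\eta)\|\Delta\|^2\le\Delta\T\hat\Sigma\Delta\le2\Delta\T(\hat\mu-\hat\Sigma\beta)\le4\eta\|\beta\|\|\Delta\| .
\]
With $\eta=\sqrt\rho/40$ we obtain $\|\Delta\|\le\sqrt\rho\,\|\beta\|/9$. Hence $S=\{k:\|\hat\beta_k\|>\sqrt\rho\,\|\hat\beta\|/2\}$.

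\bigskip
The lower bound needs two more lemmas. The first is a grouped form of the bidiagonalization of Golub and Kahan (1965). It shows that configurations with equal low-order moments differ only far from $\nu$.

\begin{lemma}\label{lem:align}
Let $m\ge2$ be any integer. Consider two configurations, indexed by $h=\pm1$, in which both projections have rank $r$ and whose moments of order at most $m-1$ agree. There are orthonormal bases in which $\Pi_1$ projects on the first $r$ coordinates, and $2r\times2r$ matrices $H_h$ with $H_hH_h\T=\Gamma_h-I$, with the following property. The rows and columns of
\[
 A_h=(\kappa\delta\,\nu_h,\ H_h)
\]
can be assigned integer levels, not depending on $h$, such that:
\begin{itemize}
\item[(a)] the first column has level $0$;
\item[(b)] if an entry of $A_h$ is nonzero, the levels of its row and column differ by one;
\item[(c)] if $A_1$ and $A_{-1}$ differ in an entry, its row or its column has level at least $m-1$.
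\end{itemize}
\end{lemma}

\subsection*{Proof of Lemma \ref{lem:align}}

In either configuration, let $D=\Gamma-I$, $H=D^{1/2}$ and $\nu_w=\Pi_{k_1}D\,\Pi_{k_2}\cdots D\,\Pi_{k_t}\nu$. Define
\[
 F_i=\mathrm{span}\{\nu_w:1\le|w|\le i\},\qquad G_i=HF_i,\qquad F_0=G_0=\{0\}.
\]
Expanding $D=\Gamma-I$ shows that $\nu_w\T\nu_{w'}$ is determined by the moments of order at most $|w|+|w'|$. Likewise, $(H\nu_w)\T H\nu_{w'}$ is determined by those of order at most $|w|+|w'|+1$. Put $d=\lfloor(m-1)/2\rfloor$ and $d'=\lfloor(m-2)/2\rfloor$. Matching vectors with the same word then defines an isometry between the two copies of $F_d$, which commutes with the projections, and an isometry between the two copies of $G_{d'}$.

Choose an orthonormal \emph{row basis} adapted to $F_1\subseteq\cdots\subseteq F_d$, with each vector in the range of $\Pi_1$ or $\Pi_2$. This is possible because every $F_i$ is invariant under the projections. Choose an orthonormal \emph{column basis} adapted to $G_1\subseteq\cdots\subseteq G_{d'}$. On $F_d$ and $G_{d'}$, let the bases of the two configurations correspond under the isometries. Express $\nu$ and $\Gamma$ in the row basis, and let $H_h$ have entries $f\T Hg$, where $f$ runs through the row basis and $g$ through the column basis.

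Give level $2i-1$ to rows in $F_i\ominus F_{i-1}$ and level $2i$ to columns in $G_i\ominus G_{i-1}$. These levels run from $1$ to $m-2$. Give the remaining rows level $2d+1$ and the remaining columns of $H_h$ level $2d'+2$. These last two numbers are $m-1$ and $m$ in some order.

We claim that a row or column of level $l\le m-3$ is the same in both matrices and is supported on levels at most $l+1$. There are three cases.
\begin{itemize}
\item For the first column, $\nu=\nu_{(1)}+\nu_{(2)}\in F_1$.
\item For a row $f=\sum c_w\nu_w$ of level $2i-1$, we have $i\le d'$ and $Hf=\sum c_wH\nu_w\in G_i$.
\item For a column $g=\sum c_wH\nu_w$ of level $2i$, we have $i+1\le d$ and $Hg=\sum c_w(\nu_{(1,w)}+\nu_{(2,w)})\in F_{i+1}$.
\end{itemize}
In each case the two resulting vectors correspond under the isometries, which proves the claim.

Rows have odd levels, columns have even levels, and no level exceeds $m$. So the support statement is automatic for $l\ge m-2$, and (b) follows. An entry that differs has both levels at least $m-2$, and they are unequal. This gives (c).

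\bigskip
The second lemma compares a hidden sparse signal with a randomly revealed parity.

\begin{lemma}\label{lem:parity}
Let $f$ be a bounded random variable, and let $z\in\R^q$ be a random vector whose entries have nonrandom, nonzero absolute values. Put $R=\|z\|^2$, and let $L$ be a positive integer with $e^{R/2}(\cosh R-1)\le L$. Using randomness independent of $(f,z)$, form two observations.
\begin{itemize}
\item $Y$ is a $q\times L$ standard Gaussian matrix to which $z$ or $-z$, with equal probability, has been added in one uniformly chosen column.
\item For each tuple $\iota\in\{1,\ldots,q\}^k$ of even length $k\ge2$, $W$ equals $(\iota,\chi_\iota)$ with probability $\pi_\iota$, where
\[
 \chi_\iota=\prod_{l=1}^k\mathrm{sgn}(z_{\iota_l}),\qquad
 \pi_\iota=\frac{e^{R/2}}{L\,k!}\prod_{l=1}^kz_{\iota_l}^2 .
\]
With the remaining probability, $W$ is empty.
\end{itemize}
Then $\Var\,\E(f\mid Y)\le\Var\,\E(f\mid W)$.
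\end{lemma}

\subsection*{Proof of Lemma \ref{lem:parity}}

The $\pi_\iota$ sum to $e^{R/2}(\cosh R-1)/L\le1$, so $W$ is well defined. We may assume $\E f=0$. Let $\E_0$ denote expectation when $Y$ is pure noise. The likelihood ratio of $Y$ given $z$ is
\[
 \Lambda_z=\frac{e^{-R/2}}{L}\sum_{l=1}^L\cosh(z\T Y_l)\ge e^{-R/2},
\]
and for $\|z\|^2=\|z'\|^2=R$ a Gaussian integration gives
\begin{equation}\label{eq:kernel}
 \E_0\Lambda_z\Lambda_{z'}=1+\{\cosh(z\T z')-1\}/L .
\end{equation}
Let $(f',z')$ be an independent copy of $(f,z)$. Expanding the hyperbolic cosine,
\[
 \Var\,\E(f\mid Y)=\E_0\frac{(\E f\Lambda_z)^2}{\E\Lambda_z}
 \le\frac{e^{R/2}}{L}\,\E\big[ff'\{\cosh(z\T z')-1\}\big]
 =\sum_\iota\pi_\iota(\E f\chi_\iota)^2 ,
\]
where the expectations inside $\E_0$ are over $(f,z)$. By Cauchy--Schwarz, $(\E f\chi_\iota)^2\le\E\{\E(f\mid\chi_\iota)^2\}$. The sum is therefore at most $\Var\,\E(f\mid W)$.

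\subsection*{Proof of Theorem \ref{thm:gen}: Lower Bound}

The inequality $\log(1+u)\le u/\sqrt{1+u}$ has the following consequence. If $v>0$ and $c\le1/(2C_1)$, then
\begin{equation}\label{eq:elem}
 n\le cs\log(1+v/s)\quad\Longrightarrow\quad(n/v)\,e^{C_1n/s}\le c .
\end{equation}

\emph{Step 1: Two priors.}
By the definition of $m$, there are a null configuration ($h=-1$) and an alternative ($h=1$) whose moments of order at most $m-1$ agree. If $\rho\le1/2$, replace the alternative by a weighted direct sum of itself and the null configuration, chosen so that $\|\Pi_1\gamma\|^2=\rho\|\gamma\|^2$. This preserves those moments and ensures $\|\Pi_2\gamma\|^2\ge\rho\|\gamma\|^2$. Add coordinates on which $\Gamma=I$ and $\nu=0$ until all four projections have the same rank $r$, a constant. Apply Lemma \ref{lem:align}.

Assume for now that $s\ge r$. Put $s'=\lfloor s/r\rfloor$ and $L=\lfloor p/(rs')\rfloor$, so that $s'\ge s/(2r)$ and $Ls'\ge p/(2r)$. To each row index $j\le2r$, assign $s'$ \emph{cells} of $L$ predictors each. All cells are disjoint. They lie in group 1 if $j\le r$ and in group 2 otherwise. Independently in each cell, choose one position and one sign uniformly. Let $u_j\in\R^{Kp}$ have entries $\pm1/\sqrt{s'}$ at the chosen positions in the cells of $j$, and zeros elsewhere. Then $U=(u_1,\ldots,u_{2r})$ satisfies $U\T U=I$.

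Draw $h$ uniformly and set
\[
 \Sigma=I+U(\Gamma_h-I)U\T,\qquad\mu=\kappa\delta\,U\nu_h,\qquad\text{so that}\qquad\beta=\kappa\delta\,U\Gamma_h^{-1}\nu_h .
\]
Conditions (A1)--(A3) hold for every draw, and group 1 is important exactly when $h=1$. The smallest probability of error in guessing $h$ is $\{1-\E|\E(h\mid\text{data})|\}/2$. So $n<n^*$ will follow if we show
\begin{equation}\label{eq:goal}
 \E\{\E(h\mid\text{data})^2\}\le0.02 .
\end{equation}
The left side can only increase when more information is revealed.

\emph{Step 2: Splitting the noise.}
Number the columns of $A_h$ from $0$ to $2r$. Let $g_0\in\R^n$ be the vector of responses, and let $g_1,\ldots,g_{2r}$ be independent $N(0,I_n)$ vectors. The $n\times Kp$ matrix of predictors can be generated as
\[
 X=\sum_{j,i}(A_h)_{ji}\,g_iu_j\T+\text{standard Gaussian noise}.
\]
Write $A_h=\bar A+h\tilde A$. Introduce a \emph{plain link} for each nonzero entry of $\bar A$ and a \emph{signed link} for each nonzero entry of $\tilde A$. Let $Q$ be the number of links. A link $e$ has a row $j(e)$, a column $i(e)$ and a value $\alpha_e$. Put $h_e=h$ for signed links and $h_e=1$ for plain links.

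We reveal $g_0$, all absolute values $|g_{ia}|$ for $a\le n$, and the matrices
\[
 Y_e=\sqrt Q\,\alpha_eh_e\,g_{i(e)}u_{j(e)}\T+N_e ,
\]
where the $N_e$ are independent standard Gaussian matrices. This is at least as informative as the data, because $X$ can be realized as $Q^{-1/2}\sum_eY_e$.

By Markov's inequality, with probability at least $0.99$ we have $\sum_ag_{ia}^4\le C_0n$ for every $i$. Condition on $g_0$ and on absolute values satisfying these bounds. Then also $(\sum_ag_{ia}^2)^2\le C_0n^2$. The signs $\xi_{ia}=\mathrm{sgn}(g_{ia})$ for $i\ge1$, together with $h$, remain independent and uniform.

\emph{Step 3: Replacing cells by parities.}
Fix a cell of row $j$. Stack the columns in that cell of all $Y_e$ with $j(e)=j$. The result has the form of $Y$ in Lemma \ref{lem:parity}, with
\[
 z_{(e,a)}=\sqrt{Q/s'}\;\alpha_eh_e\,g_{i(e)a},\qquad R=\|z\|^2\le Cn/s .
\]
Given $(h,\xi)$, different cells are independent, and all other entries of the $Y_e$ are independent noise. Put
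\[
 \lambda=C_1(n/p)\,e^{C_1n/s}
\]
with $C_1$ large, and suppose that $\lambda\le1/2$. Then $e^{R/2}(\cosh R-1)/L\le Re^{3R/2}/L\le\lambda$, so the lemma applies.

Replace the cells one at a time by their parity observations $W$. At each replacement, apply the lemma with $f=h$, conditionally on the current observations from all other cells. The left side of (\ref{eq:goal}) does not decrease.

In the final experiment the tuples are independent of $(h,\xi)$. Given the tuples, we observe linear equations over the field with two elements in the uniform bits $(h,\xi)$. So the conditional mean of $h$ is zero unless $h$ is, up to a known sign, identically equal to the product of the parities from some set of cells.

\emph{Step 4: Reduction to cycles.}
Form a bipartite multigraph. On one side are the cells. On the other are the signs $\xi_{ia}$ with $i\ge1$, and one further vertex, the \emph{root}. Each position of a cell's tuple carries a label $(e,a)$ and produces an edge. This edge joins the cell to $\xi_{i(e)a}$ if $i(e)\ge1$, and to the root if $i(e)=0$. Call it signed if the link $e$ is signed.

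Suppose the parities from a set of cells multiply to $\pm h$, and consider the edges at those cells. Every vertex $\xi_{ia}$ has even degree, and the number of signed edges is odd. Every cell has even degree because tuples have even length. Hence the root has even degree too. These edges therefore decompose into simple cycles, where two parallel edges count as a cycle. At least one of the cycles contains a signed edge.

Give each vertex the level of its row or column in Lemma \ref{lem:align}. The root has level $0$, each edge changes the level by one, and a signed edge touches a level of at least $m-1$. So a cycle through the root with a signed edge has at least $2(m-1)$ edges, and hence at least $m-1$ cells. In summary, the conditional mean of $h$ is zero unless there is a cycle avoiding the root, or a cycle through the root with at least $m-1$ cells.

\emph{Step 5: Counting cycles.}
Fix a cell and two labels $(e,a)$ and $(e',a')$. The expected number of ordered pairs of distinct positions in its tuple that carry these labels is
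\[
 \frac{e^{R/2}}{L}\sum_{k\ge2\text{ even}}\frac{k(k-1)R^{k-2}}{k!}\,z_{(e,a)}^2z_{(e',a')}^2
 \le\frac{Ce^{3R/2}}{Ls'^2}\,g_{i(e)a}^2\,g_{i(e')a'}^2 .
\]
The cells on a simple cycle are distinct, so these expectations multiply along it. At each cell of the cycle there are at most $2rs'Q^2$ choices of the cell and its two links. Summing over them leaves a factor of at most $Ce^{Cn/s}/p$ per cell.

Next sum over the sample indices. At a vertex $\xi_{ia}$, the two edges share the index $a$, which gives $\sum_ag_{ia}^4\le C_0n$. At the root the two indices are free, which gives $(\sum_ag_{0a}^2)^2\le C_0n^2$. For $C_1$ large, the expected number of cycles with $t$ cells is therefore at most $\lambda^t$ for those avoiding the root, and at most $n\lambda^t$ for those through it. Including the event excluded in Step 2,
\[
 \E\{\E(h\mid\text{data})^2\}\le0.01+\sum_{t\ge1}\lambda^t+n\sum_{t\ge m-1}\lambda^t\le0.01+2\lambda+2n\lambda^{m-1}.
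\]

Let $\eta=(n/p^{1-1/m})\,e^{C_1n/s}$. Then $\lambda\le C_1\eta$ and $n\lambda^{m-1}\le C_1^{m-1}\eta^m$. If $n\le cs\log(1+p^{1-1/m}/s)$, then $\eta\le c$ by (\ref{eq:elem}). For small $c$ this gives both $\lambda\le1/2$ and (\ref{eq:goal}). We have proved, for $s\ge r$, that
\begin{equation}\label{eq:low1}
 n^*\ge cs\log(1+p^{1-1/m}/s).
\end{equation}

If $s<r$, repeat the argument with $2$ in place of $m$ and $1$ in place of $r$, using $\Gamma_h=I_2$ and the two coordinate vectors as $\nu_h$. This gives $n^*\ge cs\log(1+\sqrt p/s)\ge c\log(1+\sqrt p)$, which implies (\ref{eq:low1}) because $s$ is bounded.

\emph{Step 6: Dependence on $K$.}
For $K<16$, the bound (\ref{eq:low1}) already implies the claim. Let $K\ge16$. Take $\Sigma=I$ and choose the important group $k$ uniformly. Put $\mu=\kappa\delta u$, where $u$ is drawn as in Step 1 from $s$ cells of size $L=\lfloor p/s\rfloor$ in group $k$.

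Condition on responses with $\|g_0\|^2\le20n$, an event of probability at least $0.95$. Put $R=\kappa^2\delta^2\|g_0\|^2/s$. By (\ref{eq:kernel}) and Jensen's inequality, the Kullback--Leibler divergence of the law of $X$ given $k$ from pure noise is at most
\[
 s\log\{1+(\cosh R-1)/L\}\le\min(sR,\ sR^2e^R/L)\le C\min(n,\ n^2e^{Cn/s}/p).
\]
This is at most $\frac14\log K$ if $n\le c\log K$. By (\ref{eq:elem}), the same holds if $n\le cs\log(1+\sqrt{p\log K}/s)$. In either case, Fano's inequality bounds the conditional error probability below by $1-\frac14-\log2/\log K\ge\frac12$, so $n<n^*$. Combining these two bounds with (\ref{eq:low1}), and using $\log(1+u+v)\le\log(1+u)+\log(1+v)$, completes the proof.

\subsection*{Proof of Theorem \ref{thm:one}}

Fix an integer $m\ge2$. We show that the moments of order at most $m$ separate null configurations from alternatives if and only if $\kappa<\cot^2(\pi/4m)$. Since $\rho=1$, an alternative satisfies $J\gamma=\gamma$ and a null configuration satisfies $J\gamma=-\gamma$.

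\emph{Separation below the critical value.}
Suppose $\kappa<\cot^2(\pi/4m)$, so that the interval in (\ref{eq:phi}) has positive length. Let $J\gamma=\gamma$, and write $a_i=a_i(\theta)$. Since $J$ is symmetric and orthogonal, expanding the squares gives
\[
 2a_i\T Ja_{m-i}=\|\gamma-a_i-Ja_{m-i}\|^2+\|\gamma\|^2-\|\gamma-a_i\|^2-\|\gamma-a_{m-i}\|^2 .
\]
Drop the first term on the right, multiply by $w_i=\sin(\pi i/m)$, and sum. As $w_i=w_{m-i}$ and $\gamma-a_i=T_i(I-\theta\Gamma)\gamma$, we obtain
\begin{equation}\label{eq:pos}
 2\sum_{i=1}^{m-1}w_i\,a_i\T Ja_{m-i}\ge\gamma\T f_\theta(\Gamma)\gamma,\qquad
 f_\theta(x)=\sum_{i=1}^{m-1}w_i\{1-2T_i(1-\theta x)^2\}.
\end{equation}

For $x\in[1,\kappa]$ and $\theta$ in the interior of the interval, we can write $1-\theta x=\cos\phi$ with $\pi/2m<\phi<\pi-\pi/2m$. Put $c_i=\cos2i\phi$, so that $f_\theta(x)=-\sum w_ic_i$. We have
\[
 2\cos(\pi/m)\,w_i=w_{i+1}+w_{i-1},\qquad2\cos(2\phi)\,c_i=c_{i+1}+c_{i-1},\qquad w_0=w_m=0 .
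\]
The following sum therefore telescopes:
\[
 2\{\cos(\pi/m)-\cos2\phi\}f_\theta(x)=\sum_{i=1}^{m-1}\{w_i(c_{i+1}+c_{i-1})-(w_{i+1}+w_{i-1})c_i\}=w_1(1+c_m).
\]
Hence
\[
 f_\theta(x)=\frac{\sin(\pi/m)\cos^2m\phi}{\cos(\pi/m)-\cos2\phi}\ge0 .
\]
For fixed $x$, the function $f_\theta(x)$ is a nonzero polynomial in $\theta$, so its integral over the interval is positive. By continuity, the integral is bounded below by a positive constant on $[1,\kappa]$. Integrating (\ref{eq:pos}) gives $\Phi\ge c\|\gamma\|^2\ge c/\kappa^2$. For a null configuration, the same argument with $-J$ gives $\Phi\le-c/\kappa^2$.

\emph{No separation at or above the critical value.}
Consider the $m\times m$ tridiagonal matrix $\Gamma_*$ with diagonal $(3,2,\ldots,2,1)$ and adjacent off-diagonal entries $-1$. For $\phi=(2l-1)\pi/2m$ with $l=1,\ldots,m$, the vector with entries $\sin\{(i-\frac12)\phi\}$ is an eigenvector with eigenvalue $4\sin^2(\phi/2)$. The condition number of $\Gamma_*$ is thus $\cot^2(\pi/4m)$.

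Let $\Gamma$ be $\Gamma_*$ divided by its smallest eigenvalue, and let $\nu=e_1$. Since $\Gamma_*\mathbf 1=2e_1$, the vector $\gamma$ has equal entries. Let $J$ reverse the order of the coordinates. Then $\Pi_1=(I+J)/2$ and $\Pi_2=(I-J)/2$ define an alternative. Exchanging the projections, which replaces $J$ by $-J$, gives a null configuration.

Expand a moment of order at most $m$ into words in $J$ and $\Gamma$. Words with an even number of factors $J$ are the same for both configurations. In a word with an odd number, move all factors $J$ to the right. It becomes $e_1\T BJe_1=B_{1m}$, where $B$ is a product of at most $m-2$ matrices equal to $\Gamma$ or $J\Gamma J$. These are tridiagonal, so $B_{1m}=0$. All moments of order at most $m$ therefore agree, which proves the formula for $m(\kappa,1)$.

\emph{The sample size.}
The lower bound and the first term of the minimum are in Theorem \ref{thm:gen}. For the second term, we use the screening step of Section \ref{sec:single}. By Lemma \ref{lem:est} with $t=1$, a sample of size $C(\sqrt{p\log K}+\log K)$ estimates all $\|\mu_l\|^2$ to within $\|\mu\|^2/(4\kappa^2)$ with probability at least $0.9$.

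The important group $k$ has $\|\mu_k\|=\|\Sigma_{kk}\beta_k\|\ge\|\beta\|\ge\|\mu\|/\kappa$. Any group $l$ whose estimate is at least that of group $k$ then has $\|\mu_l\|^2\ge\|\mu\|^2/(2\kappa^2)$. There are at most $2\kappa^2$ such groups, so group $k$ is retained. The retained groups again satisfy (A1)--(A3), and their number is bounded. By the proof of Theorem \ref{thm:gen}, a further $Cp^{1-1/m}$ observations identify $k$ with probability at least $0.9$.

Finally, let $s=p$. If $\psi\le2p$, then $p\log(1+\psi/p)\ge c\psi$. Otherwise $\log K>p$ and $\psi\le2\log K$. In both cases, the two bounds have order $\psi+\log K$.

\subsection*{Proof of Theorem \ref{thm:several}}

For $d\ge1$, let $P_d(x)=T_d\{(\kappa+1-2x)/(\kappa-1)\}$. Then $|P_d|\le1$ on $[1,\kappa]$, and $P_d(0)=\cosh d\tau$. Put $\epsilon=1/\cosh d\tau$.

\emph{Upper bound.}
Take $d=\lceil\log(4/\sqrt\rho)/\tau\rceil$, so that $\epsilon<\sqrt\rho/2$. The vector $a=\gamma-\epsilon P_d(\Gamma)\gamma$ is a polynomial of degree $d-1$ in $\Gamma$ applied to $\nu$. The moments of order at most $2d$ thus determine $\|\Pi_1a\|$ and $\|\Pi_2a\|$, and hence the angle between $a$ and the range of $\Pi_2$.

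Since $\|a-\gamma\|\le\epsilon\|\gamma\|$, the angle between $a$ and $\gamma$ is at most $\arcsin\epsilon$. So the angle between $a$ and the range of $\Pi_2$ is at most $\arcsin\epsilon$ for a null configuration, and at least $\arcsin\sqrt\rho-\arcsin\epsilon$ for an alternative. The second number is larger, by convexity of the arcsine on $[0,1]$. Hence $m\le2d$.

\emph{Lower bound.}
Take $d=\lfloor\log(1/\sqrt\rho)/\tau\rfloor$. It suffices to show that $m\ge2d+2$, which is trivial if $d=0$. Let $d\ge1$, and note that $\epsilon\ge\sqrt\rho$.

Let $1=x_0<\cdots<x_d=\kappa$ be the points with $P_d(x_l)=(-1)^l$, and let $L_l$ be their Lagrange polynomials. The sign of $L_l(0)$ is $(-1)^l$, so $\sum_l|L_l(0)|=P_d(0)=1/\epsilon$. Define
\[
 \Gamma=\mathrm{diag}(x_l),\qquad b_l=\sqrt{\epsilon|L_l(0)|},\qquad v_l=(-1)^lb_l .
\]
Then $b$ and $v$ are unit vectors, and $v\T f(\Gamma)b=\epsilon f(0)$ for every polynomial $f$ of degree at most $d$. Put $\nu=\Gamma b/\|\Gamma b\|$ and $\Pi_1=vv\T$. This is an alternative because $(v\T b)^2=\epsilon^2\ge\rho$. Moreover,
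\begin{equation}\label{eq:orth}
 v\T\Gamma^i\nu=0\qquad\text{for }0\le i\le d-1 .
\end{equation}

Replace $\Gamma$ by $\Pi_1\Gamma\Pi_1+\Pi_2\Gamma\Pi_2$. Its spectrum is still in $[1,\kappa]$, and the new configuration is null because $\Pi_1\nu=0$. In either configuration, expand a moment of order at most $2d+1$ into words in $\Gamma$ and $vv\T$. The terms free of $vv\T$ are the same. Every other term contains factors $\nu\T\Gamma^iv$ and $v\T\Gamma^{i'}\nu$ with $i+i'\le2d-1$, and vanishes by (\ref{eq:orth}). Hence $m\ge2d+2$.

\subsection*{Proof of Theorem \ref{thm:lin}}

For the upper bounds, replace $\Sigma$ by $\Cov(x)$, and use the vectors $x$ themselves in Step 3 of the algorithm. The proofs use only the relation $\mu=\Sigma\beta$, conditions (A1)--(A3), Gaussian samples with covariance $\Sigma$, and the bound $\kappa I/N$ on the conditional covariance of the Gaussian vectors $\hat\mu$ and $\hat\mu'$. The last of these holds because $\Cov(x\mid y)\preceq\Cov(x)$.

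For the lower bounds, use the priors in the proof of Theorem \ref{thm:gen}, built from configurations for $\kappa'$ and still with $\|\mu\|=\kappa\delta$. Then $\Cov(x)=\Sigma+\mu\mu\T$ has spectrum in $[1,\kappa'+\kappa^2\delta^2]=[1,\kappa]$. The vector $\Cov(x)^{-1}\mu$ is a positive multiple of $\Sigma^{-1}\mu$, and its norm is at least $\|\mu\|/\kappa=\delta$. So these priors satisfy the new conditions, and the rest of the proof is unchanged.

\end{document}
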